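\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\spl}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}

\title{Sharp limits of additive Schwarz methods for serendipity elements\\
in nearly incompressible elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marchena-Menendez and Kirby proposed vertex-patch preconditioners for serendipity elements and applied them to elasticity. We determine their condition numbers, up to constant factors, in terms of the mesh size $h$, the degree $k\ge2$, and the ratio $\gamma=1+\lambda/\mu$ of constant Lam\'e parameters. We treat the displacement formulation on uniform Cartesian meshes of a box in dimension $n=2,3$, clamped on one side or on all sides. The two-level additive method has condition number of order $\gamma/k^2+\min\{\gamma^{2/3},h^{-4}\}$, and the V-cycle with a fixed number of smoothing steps has condition number of order $1+\gamma/k^2$. Hence neither method is robust in the incompressible limit at any fixed degree. In the additive method, the term $\gamma/k^2$ persists for every coarse space with fewer than $ck^{n-2}$ unknowns per cell. This order is optimal: for $k\ge2n+1$ we construct additional spaces with $O(k^{n-2})$ unknowns per cell that make both methods uniform in $h$, $k$ and $\gamma$.
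\end{abstract}

\section{Introduction}\label{sec:intro}

On rectangular cells, the serendipity space $\cS_k$ \cite{AA} attains the approximation order of the tensor-product space $\cQ_k$ with a fraction of its unknowns. The saving is particularly attractive for Schwarz methods, which solve a local problem on the patch of cells around each vertex. Such methods are uniform in the degree for tensor-product elements \cite{Pav} and for simplicial elements \cite{SMPZ}. Marchena-Menendez and Kirby \cite{MK} developed two of them for $\cS_k$: an additive method with a global $\cQ_1$ space, and a V-cycle with a patch smoother on each level. Their examples include an elastic cantilever on a mesh of squares. They do not track the dependence on the Lam\'e parameters, and a comparison with the Laplacian loses a factor $\gamma=1+\lambda/\mu$.

One might hope to remove this factor once the degree is moderately large. Sch\"oberl \cite{Sch} showed that patch smoothers can be uniform in $\gamma$ when the element is inf-sup stable and its divergence-free fields split stably into local divergence-free fields. The kernel condition was studied abstractly in \cite{LWXZ}, and on a fixed space it decides between bounded and linear growth of the additive condition number \cite{Bha}. Robust multigrid methods are known for Scott--Vogelius elements \cite{LWC,FMSW}. The result closest to ours is due to Ainsworth and Parker \cite{AP}: on triangles, for $k\ge4$ and under mild conditions on the mesh, vertex patches and a quartic coarse space give bounds independent of $h$, $k$ and $\gamma$.

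Their estimate uses a uniform inf-sup constant, which is not available on rectangles. Indeed, Babu\v{s}ka and Suri \cite{BS} found that the $h$-version on rectangular meshes locks to some extent at every degree, although the $p$-version does not lock. Brubeck and Farrell \cite{BF} observed a loss of robustness for a componentwise patch relaxation on $\cQ_k$, and passed to mixed formulations. We know of no sharp estimate in $h$, $k$ and $\gamma$ for patch methods applied to the serendipity displacement formulation.

We prove such estimates on uniform Cartesian meshes of a box in dimension $n=2,3$, clamped on one side or on all sides. For every $k\ge2$, the condition numbers of the two preconditioners of \cite{MK} satisfy
\begin{equation}\label{eq:main}
\kappa_{\rm ASM}\simeq\frac{\gamma}{k^2}+\min\{\gamma^{2/3},h^{-4}\},
\qquad
\kappa_{\rm MG}\simeq1+\frac{\gamma}{k^2}.
\end{equation}
In contrast with triangles, there is no degree beyond which the methods become robust. Raising the degree does help, however, and the V-cycle is uniformly conditioned exactly when $k$ is at least of order $\sqrt\gamma$. The term $\gamma/k^2$ comes from divergence-free fields that are three cells long and cannot be assembled from divergence-free fields on vertex patches. The other term measures the locking of the $\cQ_1$ space. We also find how large a coarse problem must be to remove both: for $k\ge2n+1$, order $k^{n-2}$ unknowns per cell are necessary and sufficient.

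Section~\ref{sec:setting} fixes the problem and the spaces. Section~\ref{sec:methods} proves \eqref{eq:main}. Its main tools, developed in subsection~\ref{sec:patch}, are an inequality that holds on each patch but fails globally, and a conforming degree reduction that commutes with the divergence. The latter replaces the cellwise Ritz projection of \cite{MK}, so our proofs use neither the estimates of that paper nor a discrete inf-sup condition. Section~\ref{sec:robust} shows that wider patches do not restore uniform bounds and constructs additional spaces that do. Section~\ref{sec:conc} concludes.

\section{Serendipity elements for elasticity}\label{sec:setting}

Let $\Omega=\prod_{d=1}^n(0,m_d)$, where $n\in\{2,3\}$ and the $m_d$ are positive integers. Let $\Gamma_D$ be either $\partial\Omega$ or one side of $\Omega$. Up to a dilation, this includes the cantilever of \cite{MK}. On $V=\{u\in H^1(\Omega)^n:u|_{\Gamma_D}=0\}$ we consider
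\[
a(u,v)=\int_\Omega 2\mu\,\varepsilon(u):\varepsilon(v)+\lambda\dv u\dv v\,dx,
\]
where $\varepsilon$ is the symmetric gradient and $\mu>0$, $\lambda\ge0$ are constants. We normalize $\mu=1$ and put $\gamma=1+\lambda$.

We write $x\preceq y$ if $x\le Cy$ with $C$ depending only on $\Omega$ and $\Gamma_D$, and $x\simeq y$ if $x\preceq y\preceq x$. The $L^2$ norm is $\|\cdot\|$, and $\|u\|_{1,h}^2=h^{-2}\|u\|^2+\|\nabla u\|^2$. By Korn's inequality,
\begin{equation}\label{eq:korn}
\|u\|_a^2:=a(u,u)\simeq\|\nabla u\|^2+\gamma\|\dv u\|^2,\qquad u\in V.
\end{equation}
The two terms on the right scale alike under dilations.

For a multi-index $\alpha$, let $\deg_2\alpha$ be the sum of those entries that are at least two. Then
\[
\cS_k=\operatorname{span}\{x^\alpha:\deg_2\alpha\le k\},\qquad \cP_k\subset\cS_k\subset\cP_{k+n-1},
\]
where $\cP_k$ denotes total degree at most $k$. Note that $\cS_1=\cQ_1$. For $h=h_l=2^{-l}$, let $\cT_h$ be the partition of $\Omega$ into cubes of side $h$, and set
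\[
V_{h,k}=\{u\in V:u|_K\in\cS_k^n\text{ for all }K\in\cT_h\}.
\]
A \emph{face} always has dimension $n-1$. In all statements about condition numbers, we assume that $k\ge2$ and that the finest mesh has $h\le1/8$.

Let $p_i$ be the orthonormal Legendre polynomials on $[-1,1]$. We use two further bases,
\[
\phi_i=\begin{cases}p_i,&i\le1,\\ i\int_{-1}^xp_{i-1},&i\ge2,\end{cases}
\qquad
\Phi_i=\begin{cases}\phi_i,&i\le3,\\ i\int_{-1}^x\phi_{i-1},&i\ge4.\end{cases}
\]
The identity
\[
\int_{-1}^xp_j=\frac{p_{j+1}}{\sqrt{(2j+1)(2j+3)}}-\frac{p_{j-1}}{\sqrt{(2j-1)(2j+1)}},\qquad j\ge1,
\]
gives the following properties.
\begin{enumerate}
\item[(P1)] $\phi_i(\pm1)=0$ for $i\ge2$, and $\Phi_i(\pm1)=\Phi_i'(\pm1)=0$ for $i\ge4$.
\item[(P2)] Each of $\phi_i$, $\Phi_i$, $\phi_i'/(i+1)$, $\Phi_i'/(i+1)$ is a combination of the $p_j$ with $i-4\le j\le i$, with uniformly bounded coefficients. The coefficients of $p_i$ in $\phi_i$ and $\Phi_i$ are bounded away from zero.
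\end{enumerate}
These polynomials are transferred to other intervals by increasing affine maps.

\section{Sharp bounds for the iterative methods}\label{sec:methods}

Let $\Omega^i$ be the union of the closed cells containing vertex $i$ of $\cT_h$, and let $V_i$ consist of the fields in $V_{h,k}$ that vanish outside $\Omega^i$. We include boundary vertices. The $V_i$ span $V_{h,k}$, and each cell belongs to $2^n$ patches. For a linear functional $\ell$ and a subspace $X$, we write $\|\ell\|_{X'}$ for the norm of $\ell|_X$ with respect to $\|\cdot\|_a$.

\begin{lemma}[Additive Schwarz lemma; see \cite{Sch}]\label{lem:as}
Let $X_j$ be subspaces whose sum is $V_{h,k}$, and let $T$ be the sum of the $a$-orthogonal projections onto them. The extreme eigenvalues of $T$ satisfy $\sigma_{\max}\ge1$ and
\[
\frac1{\sigma_{\min}}
=\max_{u\ne0}\ \min_{u=\sum u_j,\ u_j\in X_j}\frac{\sum_j\|u_j\|_a^2}{\|u\|_a^2}
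=\max_{\ell\ne0}\frac{\|\ell\|_{V_{h,k}'}^2}{\sum_j\|\ell\|_{X_j'}^2}.
\]
\end{lemma}

The last quotient is the reciprocal Rayleigh quotient of $T$ at the Riesz representative of $\ell$. We call $\sigma_{\max}/\sigma_{\min}$ the condition number of the additive method with subspaces $X_j$.

\subsection{Patch smoothers}\label{sec:patch}

We start with the obstruction, assuming $h\le1/8$ and $k\ge2$. When $n=2$, all references to the third variable are to be omitted. Put
\[
\dv'u=\dv u-\partial_2u_2.
\]
A \emph{column} is a maximal row of cells in the $x_2$ direction. For $\beta=(\beta_1,\beta_3)$, let $p_\beta(x_1,x_3)$ be the product Legendre polynomial, normalized in $L^2$ of the cross section of the column. The moment $[f]_\beta(x_2)$ is the integral of $fp_\beta$ over that cross section. We use the indices in
\[
\cI=\begin{cases}
\{\beta:\beta_1\ge3,\ \beta_3\ge2,\ \beta_1+\beta_3=k-2\},&n=3\text{ and }k\ge7,\\
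\{(\max\{k-2,1\},1)\},&\text{otherwise}.
\end{cases}
\]
There are at least $k^{n-2}/7$ of them. On the cube $G=(1/4,3/4)^n$ we define, column by column,
\[
\Theta u=\sum_{\beta\in\cI}[\dv'u]_\beta\,p_\beta.
\]

\begin{lemma}\label{lem:theta}
Let $u\in V_{h,k}$ and $\beta\in\cI$. Then $[\dv'u]_\beta$ is continuous, and it is affine along any part of the column on which $u$ is a single member of $\cS_k^n$. Moreover,
\begin{equation}\label{eq:theta}
\|\Theta v\|^2\le\tfrac43\|\dv v\|^2\qquad\text{for all }v\in V_i\text{ and all }i.
\end{equation}
\end{lemma}

\begin{proof}
Continuity holds because $\dv'$ contains only derivatives tangential to the faces between the cells of a column. A monomial $x^\alpha$ of $u_1$ contributes to the moment only if $\alpha_1\ge\beta_1+1$ and $\alpha_3\ge\beta_3$. A monomial of $u_3$ contributes only if $\alpha_1\ge\beta_1$ and $\alpha_3\ge\beta_3+1$. In both cases the definition of $\cI$ gives $\deg_2(\alpha_1,\alpha_3)\ge k-1$, which forces $\alpha_2\le1$.

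If $\Omega^i$ contains no cell of $G$, then $\Theta v=0$. Otherwise $\Omega^i$ does not meet $\partial\Omega$, and $v$ vanishes on $\partial\Omega^i$. On each column, $[\dv'v]_\beta$ is therefore $c$ times a hat function of width $2h$, for some constant $c$. Since $\int\partial_2v_2\,dx_2=0$, we have $ch=\int[\dv v]_\beta\,dx_2$. Thus
\[
\|[\dv'v]_\beta\|^2=\tfrac23c^2h\le\tfrac43\|[\dv v]_\beta\|^2.
\]
Sum over $\beta$ and the columns, and apply Bessel's inequality.
\end{proof}

Inequality \eqref{eq:theta} fails on a large space of fields with slightly wider supports.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(a)] There is a space $Y\subset V_{h,k}$ of divergence-free fields such that $\dim Y\ge k^{n-2}(8h)^{-n}/7$ and $\|u\|_a\preceq k\|\Theta u\|$ on $Y$.
\item[(b)] There is a nonzero functional $\ell$ on $V_{h,k}$ that vanishes on $V_{2h,k}+V_{h,1}$ and satisfies
\[
\sum_i\|\ell\|_{V_i'}^2\preceq\frac{k^2}\gamma\|\ell\|_{V_{h,k}'}^2.
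\]
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $G$ into $(8h)^{-n}$ blocks of $4^n$ cells, and take coordinates in which a given block is $[0,4]^n$. Let $B$ be the quadratic B-spline with knots $0,1,2,3$, so that $B'$ has the values $0,1,-1,0$ there. For $\beta\in\cI$ choose functions $\Psi\in C^1$ and $\Xi\in C^0$ as follows, extending them by zero.
\begin{itemize}
\item $\Psi$ is $B$ if $\beta_1=1$, the cubic Hermite function on $[0,2]$ with $\Psi(1)=1$ and $\Psi'(1)=0$ if $\beta_1=2$, and $\Phi_{\beta_1+1}$ on $[0,1]$ if $\beta_1\ge3$.
\item $\Xi$ is the hat function on $[0,2]$ if $\beta_3=1$, and $\phi_{\beta_3}$ on $[0,1]$ otherwise.
\end{itemize}
The field
\[
u^\beta=\bigl(\Psi(x_1)B'(x_2)\Xi(x_3),\ -\Psi'(x_1)B(x_2)\Xi(x_3),\ 0\bigr)
\]
is continuous, divergence-free and supported in the block. Its components have degrees at most $(\beta_1+1,1,\beta_3)$ and $(\beta_1,2,\beta_3)$, so $u^\beta\in V_{h,k}$.

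Consider the column $0\le x_1,x_3\le1$, and normalize $u^\beta$ so that $[\dv'u^\beta]_\beta=B'$ there. Any other index in $\cI$ exceeds $\beta$ in one entry, so the corresponding moment of $\dv'u^\beta$ is zero. By (P2), $\|\nabla u^\beta\|\preceq k$, and $\nabla u^\beta$ is orthogonal to $\nabla u^{\beta'}$ when $|\beta_1-\beta_1'|>4$. For $u=\sum c_\beta u^\beta$ we conclude that
\[
\|u\|_a^2\preceq k^2\sum c_\beta^2\preceq k^2\|\Theta u\|^2.
\]
Taking the span of these fields over all blocks proves (a).

For (b), fix one block, the same column, and one $\beta\in\cI$. Put
\[
\ell(u)=[\dv'u]_\beta(0)-2[\dv'u]_\beta(1)+[\dv'u]_\beta(2).
\]
The two cells involved lie in one cell of $\cT_{2h}$, so $\ell$ vanishes on $V_{2h,k}$ by Lemma~\ref{lem:theta}. It vanishes on $V_{h,1}$ because there $\partial_du_d$ is cellwise independent of $x_d$, while $\beta_d\ge1$. It is nonzero on a bounded number of the $V_i$, and on these $|\ell(v)|\preceq\|\Theta v\|\preceq\gamma^{-1/2}\|v\|_a$. Finally $\ell(u^\beta)=-3$, so $\|\ell\|_{V_{h,k}'}\succeq1/k$.
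\end{proof}

\begin{theorem}\label{thm:lower}
Consider an additive method consisting of the patch spaces $V_i$ and any further subspaces of $V_{h,k}$, and let $X$ be the sum of the latter. Its condition number is $\succeq\gamma/k^2$ if
\[
X\subset V_{2h,k}+V_{h,1}\qquad\text{or}\qquad\dim X<\tfrac17k^{n-2}(8h)^{-n}.
\]
\end{theorem}

\begin{proof}
The first case follows from Lemmas~\ref{lem:as} and~\ref{lem:test}(b). In the second, choose $0\ne u\in Y$ with $\Theta u$ orthogonal to $\Theta X$. If $u=x+\sum u_i$ with $x\in X$ and $u_i\in V_i$, then \eqref{eq:theta} gives
\[
k^{-2}\|u\|_a^2\preceq\|\Theta u\|^2\le\Bigl\|\sum\Theta u_i\Bigr\|^2\le2^n\sum\|\Theta u_i\|^2\preceq\gamma^{-1}\sum\|u_i\|_a^2.\qedhere
\]
\end{proof}

We turn to a matching splitting. For the rest of this subsection, $h$ is any of the mesh sizes $h_l$ and $k\ge2n+1$. On each cell we expand vector and scalar polynomials in the respective bases
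\[
\varphi_{d,\alpha}=\mathbf e_d\,\Phi_{\alpha_d}(x_d)\prod_{e\ne d}\phi_{\alpha_e}(x_e),
\qquad
\phi_\beta=\prod_e\phi_{\beta_e}(x_e).
\]
The $\varphi_{d,\alpha}$ with $\deg_2\alpha\le k$ form a basis of $\cS_k^n$. The \emph{signature} of $\phi_\beta$ is obtained from $\beta$ by replacing each entry smaller than three by zero. The signature of $\varphi_{d,\alpha}$ is obtained in the same way from $\alpha-\mathbf e_d$. For a set $\mathcal A$ of signatures and a piecewise polynomial $u$, let $u_{\mathcal A}$ be the part of its expansion with signatures in $\mathcal A$.

Let $S(\tau)=\{e:\tau_e\ne0\}$. Among the $\varphi_{d,\alpha}$ of signature $\tau$, the largest value of $\deg_2\alpha$ is
\[
|\tau|+2\bigl(n-|S(\tau)|\bigr)+1.
\]
We call $\tau$ \emph{complete} if this number is at most $k$, so that all these fields belong to $\cS_k^n$. The zero signature is complete, and its fields span a space containing $\cQ_2^n$. (This space, $\cQ_{3,2}\times\cQ_{2,3}$ in the plane, is familiar from divergence-free Stokes elements \cite{NS}.) We write $\pi u$ for the part of $u$ with complete signatures.

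\begin{lemma}\label{lem:sign}
Let $u\in V$ be piecewise of total degree at most $k+17$, and let $\mathcal A$ be a set of incomplete signatures. Then $u_{\mathcal A}\in V$, and on every cell
\begin{equation}\label{eq:top}
\frac kh\|u_{\mathcal A}\|+\|\nabla u_{\mathcal A}\|\preceq\|\nabla u\|,
\qquad
\|\dv u_{\mathcal A}\|\preceq\|\dv u\|.
\end{equation}
In particular, $\pi u\in V_{h,k}$ and $\|\pi u\|_a\preceq\|u\|_a$.
\end{lemma}

\begin{proof}
On each component, $u\mapsto u_{\{\tau\}}$ is a tensor product of one-dimensional projections. By (P1), the factor in a direction $e\in S(\tau)$ produces zero end values. The factor in any other direction preserves end values, since it discards only basis functions that vanish there. The trace of $u_{\{\tau\}}$ on a face is thus either zero or a linear function of the trace of $u$ on that face, the same from both sides. Hence $u_{\mathcal A}\in V$. Since $\Phi_i'=i\phi_{i-1}$ for $i\ge4$ and $\Phi_i'\in\cP_2$ for $i\le3$, we also have
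\begin{equation}\label{eq:commute}
\dv u_{\mathcal A}=(\dv u)_{\mathcal A}.
\end{equation}

We prove the estimates on $[-1,1]^n$. An incomplete signature has $|S(\tau)|\ge1$, and therefore $|\tau|\ge q:=k-2n+2\simeq k$. All its basis functions have total degree at least $q$. Let $f$ be a component of $u$, or $\dv u$. Let $c_\alpha$ be its coefficients in the corresponding basis and $\hat f_\alpha$ its Legendre coefficients. By (P2), the map from $(c_\alpha)_{|\alpha|\ge q}$ to $(\hat f_\alpha)_{|\alpha|\ge q}$ is bounded and block triangular with respect to $|\alpha|$. It has at most $22$ diagonal blocks, each a diagonal matrix with entries bounded away from zero. Its inverse is therefore bounded. Together with
\[
\sum_\alpha\sum_e\alpha_e(\alpha_e+1)\hat f_\alpha^2=\sum_e\int(1-x_e^2)|\partial_ef|^2,
\]
this gives
\[
\sum_{|\alpha|\ge q}c_\alpha^2\preceq\sum_{|\alpha|\ge q}\hat f_\alpha^2\preceq\min\{\|f\|^2,\ k^{-2}\|\nabla f\|^2\}.
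\]
Conversely, (P2) shows that any partial sum $\tilde f$ over indices with $|\alpha|\ge q$ satisfies $\|\tilde f\|^2+k^{-2}\|\nabla\tilde f\|^2\preceq\sum_{|\alpha|\ge q}c_\alpha^2$. Scaling and \eqref{eq:commute} yield \eqref{eq:top}.
\end{proof}

Next we need a partition of unity that respects the divergence. Use local coordinates $t\in[0,1]^n$ on each cell, and let $b(t)=6t(1-t)$. Let $\chi_i$ be the tensor product of the cubic Hermite functions $3t^2-2t^3$ or $1-3t^2+2t^3$ that equals one at vertex $i$ and is supported in $\Omega^i$. Then $\chi_i\in W^{2,\infty}$ and $\sum\chi_i=1$.

For a face $F$ normal to $\mathbf e_d$, let $w_F$ be $h^{1-n}\mathbf e_d\prod_{e\ne d}b(t_e)$ times the Hermite function of $t_d$ that equals one on $F$, on the cells adjacent to $F$, and zero elsewhere. This variant of the Bernardi--Raugel bubble \cite{BR} has unit flux through $F$ and vanishes on all other faces. Define
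\[
Wu=\sum_F\Bigl(\int_Fu_d\Bigr)w_F,\qquad
E_df=b(t_d)\int_0^1f\,dt_d,\qquad
J_df=h\int_0^{t_d}(f-E_df)\,dt_d,
\]
and put $E=E_1\cdots E_n$ and $Jf=(J_1f,\,J_2E_1f,\,J_3E_2E_1f)$. The operator $J$ is the usual coordinatewise inverse of the divergence on a cube. The divergence theorem and a telescoping sum give
\begin{equation}\label{eq:WJ}
\dv Wu=E\dv u,\qquad\dv Jf=f-Ef.
\end{equation}
The functions $E_df$ and $J_df$ vanish on faces normal to $\mathbf e_d$, and their traces on any other face are determined by the trace of $f$ there. Hence $J$, like $W$, preserves $H^1(\Omega)$ and preserves vanishing on any face or cell. By scaling,
\begin{equation}\label{eq:WJb}
\|Wu\|_{1,h}\preceq\|u\|_{1,h},\qquad\|Jf\|_{1,h}\preceq h\|f\|_{1,h},\qquad\|Ef\|\preceq\|f\|.
\end{equation}

We compare the discrete splitting norm with its continuous counterpart:
\begin{align*}
\spl u_h^2&=\inf\Bigl\{\sum\|u_i\|_a^2:u=\sum u_i,\ u_i\in V_i\Bigr\},\\
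N_h(u)^2&=\inf\Bigl\{\sum\|w_i\|_a^2:u=\sum w_i,\ w_i\in V,\ w_i=0\text{ outside }\Omega^i\Bigr\}.
\end{align*}
Each $w_i$ vanishes on a side of the box $\Omega^i$, so $\|w_i\|\preceq h\|\nabla w_i\|$. Finite overlap then gives
\begin{equation}\label{eq:Nlow}
\|u\|_{1,h}+\|u\|_a\preceq N_h(u).
\end{equation}

\begin{theorem}\label{thm:split}
If $k\ge2n+1$, then every $u\in V_{h,k}$ satisfies
\[
\spl{\pi u}_h\preceq N_h(u),\qquad
\spl u_h^2\preceq N_h(u)^2+\frac\gamma{k^2}\|\nabla u\|^2.
\]
\end{theorem}

\begin{proof}
Let $u=\sum w_i$ as in the definition of $N_h$, and put
\[
v_i=(I-W)(\chi_iu)-J(\nabla\chi_i\cdot u)+Ww_i.
\]
Then $v_i\in V$ is supported in $\Omega^i$ and $\sum v_i=u$. By \eqref{eq:WJ},
\[
\dv v_i=(I-E)(\chi_i\dv u)+E\dv w_i.
\]
With \eqref{eq:WJb} and \eqref{eq:Nlow}, this shows that $\sum\|v_i\|_a^2\preceq\sum\|w_i\|_a^2$. The function $\chi_i$ has total degree $3n$, and $J$ raises the total degree by at most $2n+1$. Thus $v_i$ has total degree at most $k+6n-1\le k+17$. Lemma~\ref{lem:sign}, applied to each term of $\pi u=\sum\pi v_i$, proves the first estimate.

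Write $u-\pi u=\sum_Su^S$, where $u^S\in V_{h,k}$ collects the incomplete signatures with $S(\tau)=S$. This field vanishes on faces normal to directions in $S$, and has degree at most three in each remaining variable. For $f\in\cP_3[-1,1]$ with linear interpolant $f_1$ at $\pm1$, define
\[
M_\pm f=f(\pm1)\frac{1\pm x}2+\frac{f-f_1}2.
\]
These operators sum to the identity and map $\cP_1$, $\cP_2$, $\cP_3$ into themselves. Each preserves the value at one end point and gives zero at the other. On a cell with vertex $i$, let $u_i^S$ be obtained from $2^{-|S|}u^S$ by applying, in each direction $e\notin S$, the operator that preserves the value at the end containing $i$. Extend it by zero outside $\Omega^i$. The properties just listed show that $u_i^S\in V_i$ and $\sum_iu_i^S=u^S$.

Derivatives in the directions of $S$ commute with this construction. In the other directions an inverse inequality of fixed degree applies. Consequently, on each cell,
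\[
\|\nabla u_i^S\|\preceq\|\nabla u^S\|+h^{-1}\|u^S\|,\qquad
\|\dv u_i^S\|\preceq\|\dv u^S\|+h^{-1}\|u^S\|.
\]
Now \eqref{eq:top} gives $\spl{u^S}_h^2\preceq\|u\|_a^2+\gamma k^{-2}\|\nabla u\|^2$, and the second estimate follows.
\end{proof}

\subsection{Additive Schwarz with the lowest-order space}\label{sec:asm}

Theorem~\ref{thm:split} reduces the upper bounds to estimates for $N_h$, which do not involve the degree. We obtain these by localizing potentials, as in \cite{Sch}. Let $g\in V$, and let $\psi$ be an $H^1$ potential (scalar if $n=2$) with $\psi|_{\Gamma_D}=0$ and $\curl\psi\in V$. The choice $w_i=\chi_ig+\curl(\chi_i\psi)$ gives
\begin{equation}\label{eq:Npot}
N_h(g+\curl\psi)^2\preceq\gamma\|g\|_{1,h}^2+h^{-2}\|\psi\|_{1,h}^2+\|\nabla\curl\psi\|^2.
\end{equation}

We use two standard facts. First, on a bounded connected Lipschitz domain every $L^2$ function of mean zero is the divergence of an $H_0^1$ field, and on a box every divergence-free $H_0^1$ field is the curl of an $H_0^2$ potential, both with the corresponding norm bounds \cite{CM}.

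Second, let $Q_j$ be the $L^2$ projection onto the $C^1$ tensor-product quadratic splines on $\cT_{h_j}$ that vanish with their gradients on $\Gamma_D$. If $r\in\{1,2\}$, $f\in H^r(\Omega)$, and the derivatives of $f$ of order less than $r$ vanish on $\Gamma_D$, then
\begin{equation}\label{eq:spline}
\|Q_jf\|_{H^r}\preceq\|f\|_{H^r},\qquad\sum_{j\ge0}h_j^{-2r}\|f-Q_jf\|^2\preceq\|f\|_{H^r}^2.
\end{equation}
Without boundary conditions, these are the usual multilevel estimates for a local spline quasi-interpolant \cite{Osw}. Deleting the B-splines that violate the boundary conditions changes that interpolant in $L^2$ by at most a constant times the $L^2$ norm of $f$ within distance $Ch_j$ of $\Gamma_D$. These terms are summable as required, by Hardy's inequality. Best approximation and an inverse inequality transfer both estimates to $Q_j$.

\begin{lemma}\label{lem:approx}
For each $u\in V$ there are fields $y_j\in V$, piecewise in $\cQ_2^n$ on $\cT_{h_j}$, such that, with $y_{-1}=0$,
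\begin{gather}
\|y_j\|_a\preceq\|u\|_a,\qquad N_h(u-y_j)\preceq(h_j/h)^2\|u\|_a\quad(h\le h_j),\label{eq:y1}\\
\sum_{j\ge0}N_{h_j}(y_j-y_{j-1})^2\preceq\|u\|_a^2.\label{eq:y2}
\end{gather}
For each $h$ there is also $\tilde y\in V_{h,2}$ with $N_h(u-\tilde y)\preceq\|u\|_a$.
\end{lemma}

\begin{proof}
We first write
\begin{equation}\label{eq:reg}
u=g+\curl\psi,\qquad\gamma\|g\|_{H^1}^2+\|\psi\|_{H^2}^2\preceq\|u\|_a^2,
\end{equation}
with $g$, $\psi$ and $\nabla\psi$ vanishing on $\Gamma_D$. If $\Gamma_D=\partial\Omega$, solve $\dv g=\dv u$ in $H_0^1$ and take a potential of $u-g$. Otherwise move each free side outward by one unit to obtain a box $\Omega'$. Extend $\dv u$ by a constant so that its mean over $\Omega'$ is zero, and solve for $g\in H_0^1(\Omega')^n$. Extend $(u-g)|_\Omega$ to $H_0^1(\Omega')^n$ by reflection and cutoff. The divergence of this extension is supported in the connected Lipschitz domain $\Omega'\setminus\overline\Omega$ and has mean zero, so it can be removed there. Then take a potential on $\Omega'$.

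Set $y_j=Q_jg+\curl Q_j\psi$. Estimates \eqref{eq:y1} follow from \eqref{eq:Npot}--\eqref{eq:reg}, where interpolation gives $\|\psi-Q_j\psi\|_{H^1}\preceq h_j\|\psi\|_{H^2}$. With $Q_{-1}=0$, inverse inequalities in \eqref{eq:Npot} give
\[
N_{h_j}(y_j-y_{j-1})^2\preceq\gamma h_j^{-2}\|(Q_j-Q_{j-1})g\|^2+h_j^{-4}\|(Q_j-Q_{j-1})\psi\|^2,
\]
and \eqref{eq:y2} follows from \eqref{eq:spline}.

Finally, let $h=h_j$ and let $\tilde g$ be the $\cQ_1$ interpolant of $Q_jg$. For $n=2$ put $\tilde\psi=Q_j\psi$. For $n=3$ let $\tilde\psi_d$ be the piecewise linear interpolant of $Q_j\psi_d$ in the variable $x_d$ alone. Each derivative occurring in $\curl\tilde\psi$ is continuous, vanishes on $\Gamma_D$, and has degree at most two in one variable and at most one in the others. Thus $\tilde y=\tilde g+\curl\tilde\psi\in V_{h,2}$. We have $\|\tilde g-Q_jg\|\preceq h\|g\|_{H^1}$ and $\|\tilde\psi-Q_j\psi\|\preceq h^2\|\psi\|_{H^2}$. Cellwise inverse inequalities and \eqref{eq:Npot} give $N_h(y_j-\tilde y)\preceq\|u\|_a$.
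\end{proof}

\begin{theorem}\label{thm:asm}
The additive method with the patch spaces $V_i$ and the coarse space $V_{h,1}$ has condition number
\[
\kappa_{\rm ASM}\simeq\frac\gamma{k^2}+\min\{\gamma^{2/3},h^{-4}\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Finite overlap gives $\sigma_{\max}\le2^n+1$, so we need a splitting of each $u\in V_{h,k}$. If $k\le2n$, subtract a $\cQ_1$ quasi-interpolant and expand the remainder in a local basis of fixed degree. By \eqref{eq:korn}, the sum of the energies is $\preceq\gamma\|\nabla u\|^2$, which suffices.

Let $k\ge2n+1$. If $\gamma^{1/6}\ge h^{-1}$, then \eqref{eq:Npot} and \eqref{eq:reg} give $N_h(u)^2\preceq h^{-4}\|u\|_a^2$, and Theorem~\ref{thm:split} finishes the argument. Otherwise choose $j$ so that $R=h_j/h$ satisfies $R\le\gamma^{1/6}<2R$. Let $u_0\in V_{h,1}$ be the nodal interpolant of $y_j$. The interpolation estimate on fine cells and an inverse inequality on coarse cells yield
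\[
\|y_j-u_0\|_{1,h}\preceq R^{-1}\|\nabla y_j\|\preceq R^{-1}\|u\|_a.
\]
Hence $\|\nabla u_0\|\preceq\|u\|_a$. Applying \eqref{eq:Npot} with $g=y_j-u_0$ and $\psi=0$, and using \eqref{eq:y1}, we find
\[
\|u_0\|_a^2+N_h(u-u_0)^2\preceq(R^4+\gamma R^{-2})\|u\|_a^2\preceq\gamma^{2/3}\|u\|_a^2.
\]
Theorem~\ref{thm:split}, applied to $u-u_0$, gives the required splitting.

\emph{Lower bound.} The term $\gamma/k^2$ is supplied by Theorem~\ref{thm:lower}. For the other term, let $R$ be the largest power of two not exceeding $\min\{\gamma^{1/6},(8h)^{-1}\}$. Dilate and translate so that cells of $\cT_{Rh}$ have side one and $[0,4]^n\subset\overline G$ is a union of such cells. Fix $0\ne\theta\in C_c^\infty((0,1)^n)$ with $\theta\ge0$, and put
\[
\ell(v)=\int\dv'v\ \partial_2\theta\,dx.
\]
The divergence-free field in the proof of Lemma~\ref{lem:test} with $\Psi=B$ and $\Xi$ a hat function belongs to $V_{Rh,2}\subset V_{h,k}$. For this field, $\partial_2\dv'u$ is positive on $(0,1)^n$. Hence $\|\ell\|_{V_{h,k}'}\succeq1$.

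For $v\in V_{h,1}$, the function $\dv'v$ is continuous in $x_2$, and $\partial_2\dv'v=\partial_2\dv v$ on each cell. Integration by parts and an inverse inequality give $|\ell(v)|\preceq R\|\dv v\|$. Thus $\|\ell\|_{V_{h,1}'}^2\preceq R^2/\gamma$.

There are $O(R^n)$ patch spaces on which $\ell$ is nonzero, and their members vanish on the patch boundary. We have $\ell(v)=\int v\cdot F$ for a fixed smooth field $F$. If $x^i$ is the center of the patch, then
\[
\ell(v)=\int v\cdot\bigl(F-F(x^i)\bigr)-\int(\dv v)\,F(x^i)\cdot(x-x^i),
\]
so that
\[
|\ell(v)|\preceq R^{-n/2}\bigl(R^{-2}\|\nabla v\|+R^{-1}\|\dv v\|\bigr),\qquad v\in V_i.
\]
It follows that $\sum_i\|\ell\|_{V_i'}^2\preceq R^{-4}+R^{-2}/\gamma$. Since $R^2/\gamma\le R^{-4}$, Lemma~\ref{lem:as} gives $\kappa_{\rm ASM}\succeq R^4\simeq\min\{\gamma^{2/3},h^{-4}\}$.
\end{proof}

\begin{remark}
Unbounded growth on a fixed mesh can be a consequence of the serendipity reduction alone. Take $\cQ_k$ elements with $n=2$, $k\ge3$ and $\Gamma_D=\partial\Omega$. The stream function of a discrete divergence-free field lies in $H_0^2$ and is piecewise in $\cQ_k+\operatorname{span}\{x_1^{k+1},x_2^{k+1}\}$. By continuity, each extra coefficient is constant along a row or column of cells, and hence zero. The stream function therefore expands in a tensor-product Hermite basis supported on vertex patches. By \cite[Theorem~8]{Bha}, the additive condition number then stays bounded as $\lambda\to\infty$ with $h$ and $k$ fixed. For $\cS_k$ it grows linearly.
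\end{remark}

\subsection{Multigrid with patch smoothing}\label{sec:mg}

Let $h=h_L$ and $V^l=V_{h_l,k}$ for $0\le l\le L$, and let $P^l$ be the $a$-orthogonal projection onto $V^l$. For $l\ge1$, let $T^l$ be the sum of the projections onto the patch spaces of $V^l$. We solve exactly on level zero, and use $m\ge1$ pre- and post-smoothing steps with damping $0<\eta\le2^{-n}$ on the other levels. Constants in multigrid estimates may also depend on $m$ and $\eta$. With $K_0=I-P^0$ and $K_l=(I-\eta T^l)^m$, the operator preconditioned by one V-cycle is
\[
T_{\rm MG}=I-K_L\cdots K_1K_0K_1\cdots K_L,
\]
and $\kappa_{\rm MG}$ is its condition number. In the order defined by $a$, we have $0\le K_l\le I$, $T_{\rm MG}\le I$ and
\begin{equation}\label{eq:K}
\eta T^l\le I-K_l\le m\eta T^l,\qquad I-K_l\le P^l\qquad(l\ge1).
\end{equation}
The following criterion is a form of the subspace correction theory of \cite{BPWX,XZ}.

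\begin{lemma}\label{lem:xz}
Suppose that each $u\in V^L$ can be written as $\sum_{l=0}^Lu_l$, with $u_l\in V^l$, so that the tails $t_l=\sum_{j>l}u_j$ satisfy
\[
\|u_0\|_a^2+\sum_{l\ge1}\spl{u_l}_{h_l}^2+\sum_{l\ge0}\|P^lt_l\|_a^2\le\Lambda\|u\|_a^2.
\]
Then $\kappa_{\rm MG}\preceq\Lambda$.
\end{lemma}

\begin{proof}
Put $e_0=u$ and $e_{l+1}=K_le_l$. Then
\[
\Delta:=\|u\|_a^2-\|e_{L+1}\|_a^2\ge\sum_la((I-K_l)e_l,e_l).
\]
Since $u=e_l+\sum_{j<l}(I-K_j)e_j$, the Cauchy--Schwarz inequality and \eqref{eq:K} give
\[
\|u\|_a^2=\sum_la(u_l,e_l)+\sum_ja(t_j,(I-K_j)e_j)\preceq(\Lambda\Delta)^{1/2}\|u\|_a.
\]
Thus $F=K_L\cdots K_0$ satisfies $\|F\|_a^2\le1-c/\Lambda$, and $T_{\rm MG}=I-FF^*$.
\end{proof}

We also need the strengthened Cauchy--Schwarz inequality, uniformly in $\gamma$. If $v\in V_{h_j,2n+1}$, $l\ge j$, and the fields $w_i\in V$ are supported in the respective patches of level $l$, then
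\begin{equation}\label{eq:scs}
\Bigl|a\Bigl(v,\sum w_i\Bigr)\Bigr|\preceq2^{-(l-j)/2}\|v\|_a\Bigl(\sum\|w_i\|_a^2\Bigr)^{1/2}.
\end{equation}
To see this, let $f$ be $\dv v$ or an entry of $\varepsilon(v)$. If $\Omega^i$ lies in the interior of a cell of level $j$, then $\nabla w_i$ has mean zero, so we may subtract from $f$ its mean $c_i$ on $\Omega^i$. For the other patches put $c_i=0$. They cover a fraction $O(2^{j-l})$ of each coarse cell. Inverse inequalities of fixed degree give $\sum_i\|f-c_i\|_{L^2(\Omega^i)}^2\preceq2^{j-l}\|f\|^2$. Applying this to the two terms of $a$ separately proves \eqref{eq:scs}.

This argument requires bounded degree on the coarser level, whereas the V-cycle has degree $k$ on all levels. The next lemma bridges the gap. Its proof uses the conjugation argument of Combes and Thomas \cite{CT}; see also \cite{Jaf}.

\begin{lemma}\label{lem:decay}
Let $k\ge2n+1$ and $r\ge1$, and let $z\in V^r$ satisfy $P^{r-1}z=0$. Then $z=\sum_{j=0}^rz_j$ with $z_j\in V^j$ and
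\[
N_{h_r}(z_r)\preceq\|z\|_a,\qquad\spl{z_j}_{h_j}\preceq2^{-\delta(r-j)}\|z\|_a\quad(j<r),
\]
where $\delta>0$ depends only on $\Omega$ and $\Gamma_D$.
\end{lemma}

\begin{proof}
For $j<r$, let $\mathbf H_j$ be the external Hilbert sum of the patch spaces of $V_{h_j,2n+1}$, each with the norm $\|\cdot\|_a$. Define $\mathbf H_r$ in the same way, but using all fields in $V$ supported in the patches of level $r$. Let $\mathbf R:\bigoplus_{j\le r}\mathbf H_j\to V$ be summation, and let $\mathbf G=\mathbf R^*\mathbf R$. By \eqref{eq:scs} and finite overlap, its blocks satisfy $\|\mathbf G_{jl}\|\preceq2^{-|j-l|/2}$.

Any $u\in V$ equals $\sum_{j<r}(y_j-y_{j-1})+(u-y_{r-1})$, with the fields of Lemma~\ref{lem:approx}. The difference $y_j-y_{j-1}$ has signature zero on level $j$. The first estimate of Theorem~\ref{thm:split}, for degree $2n+1$, therefore splits it in $\mathbf H_j$ with norm $\preceq N_{h_j}(y_j-y_{j-1})$. By \eqref{eq:y1} and \eqref{eq:y2}, $\mathbf R$ has a uniformly bounded right inverse. The spectrum of $\mathbf G$ thus lies in $\{0\}\cup[c,C]$ for fixed $0<c<C$. Its pseudoinverse is
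\[
\mathbf G^\dagger=\frac1{2\pi\mathrm i}\oint\zeta^{-1}(\zeta-\mathbf G)^{-1}\,d\zeta,
\]
where the contour is the circle with diameter $[c/2,C+c/2]$.

Let $\mathbf D$ act on $\mathbf H_j$ as multiplication by $2^{-\delta j}$. Schur's test gives
\[
\|\mathbf D\mathbf G\mathbf D^{-1}-\mathbf G\|\preceq\sum_{s\ge1}(2^{\delta s}-1)2^{-s/2}.
\]
For a sufficiently small fixed $\delta$, the left side is at most $c/4$. The conjugated resolvents are then bounded by $4/c$ on the contour, and so $\|\mathbf D\mathbf G^\dagger\mathbf D^{-1}\|\preceq1$.

The hypothesis on $z$ implies $\mathbf R^*z\in\mathbf H_r$. Hence $\mathbf z=\mathbf G^\dagger\mathbf R^*z$ satisfies $\mathbf R\mathbf z=z$ and $\|\mathbf D\mathbf z\|\preceq2^{-\delta r}\|z\|_a$. Let $z_j$ be the sum of the components of $\mathbf z$ on level $j$. The estimates follow, and $z_r=z-\sum_{j<r}z_j$ lies in $V^r$.
\end{proof}

\begin{theorem}\label{thm:mg}
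The V-cycle has condition number $\kappa_{\rm MG}\simeq1+\gamma/k^2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose first that $k\le2n$. The standard multilevel decomposition of fixed degree \cite{Osw} gives $u=\sum u_l$ with $u_l\in V^l$ and $\sum h_l^{-2}\|u_l\|^2\preceq\|\nabla u\|^2$. Expansion in local bases yields $\sum\spl{u_l}_{h_l}^2\preceq\gamma\|\nabla u\|^2$. By \eqref{eq:scs},
\[
\|P^lt_l\|_a\preceq\sum_{j>l}2^{-(j-l)/2}\spl{u_j}_{h_j}.
\]
Young's convolution inequality and Lemma~\ref{lem:xz} give $\kappa_{\rm MG}\preceq\gamma\simeq\gamma/k^2$.

Now let $k\ge2n+1$. Write $u=\sum_rz^r$, where $z^0=P^0u$ and $z^r=(P^r-P^{r-1})u$, so that $\sum\|z^r\|_a^2=\|u\|_a^2$. Decompose $z^r=\sum_{j\le r}z_j^r$ by Lemma~\ref{lem:decay}, with $z_0^0=z^0$, and put $u_j=\sum_{r\ge j}z_j^r$. Theorem~\ref{thm:split} and \eqref{eq:Nlow} give
\begin{equation}\label{eq:loss}
\spl{z_r^r}_{h_r}^2\preceq(1+\gamma/k^2)\|z^r\|_a^2\qquad(r\ge1).
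\end{equation}
The terms $z_j^r$ with $j<r$ decay geometrically in $r-j$. Moreover, $P^lz^r=0$ for $r>l$, so
\[
P^lt_l=-\sum_{r>l}\sum_{j\le l}z_j^r,\qquad\|P^lt_l\|_a\preceq\sum_{r>l}2^{-\delta(r-l)}\|z^r\|_a.
\]
By Young's inequality, Lemma~\ref{lem:xz} applies with $\Lambda\preceq1+\gamma/k^2$.

\emph{Lower bound.} The operator $K_{L-1}\cdots K_0\cdots K_{L-1}$ is a nonnegative contraction and is the identity on the orthogonal complement of $V^{L-1}$. Therefore
\[
I-K_L^2\le T_{\rm MG}\le I-K_L^2+K_LP^{L-1}K_L.
\]
The left inequality and \eqref{eq:K} give $\sigma_{\max}\ge\eta$. Let $w$ be the Riesz representative of the functional in Lemma~\ref{lem:test}(b). Then $P^{L-1}w=0$, and hence
\begin{align*}
a(T_{\rm MG}w,w)&\le\|w\|_a^2-\|K_Lw\|_a^2+\|(I-K_L)w\|_a^2=2a((I-K_L)w,w)\\
&\le2m\eta\sum_i\|\ell\|_{V_i'}^2\preceq\frac{k^2}\gamma\|w\|_a^2.\qedhere
\end{align*}
\end{proof}

\section{Recovering robustness}\label{sec:robust}

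The fields of Lemma~\ref{lem:test} fit into blocks three cells wide, so it is tempting to enlarge the patches. No fixed enlargement gives a uniform bound.

\begin{proposition}\label{prop:wide}
Fix an integer $w\ge2$ and let $wh<1$. Consider the additive method with coarse space $V_{2h,k}+V_{h,1}$ and, for each cube of $w^n$ cells, the space of discrete fields supported in that cube. Its condition number is at least $c\min\{\gamma/k^2,h^{-2}\}$, where $c>0$ depends only on $w$, $\Omega$ and $\Gamma_D$.
\end{proposition}

\begin{proof}
Take $\beta=(k,1)$. The degree count in Lemma~\ref{lem:theta} now gives $[\dv'v]_\beta=0$, so $[v_2]_\beta'=[\dv v]_\beta$ for all $v\in V_{h,k}$. Choose two columns through $G$ that are adjacent in the $x_1$ direction and lie in one column of $\cT_{2h}$. Let $\theta$ be the hat function on $[1/4,3/4]$, and let $\ell(v)$ be the difference between the values of $\int\theta[v_2]_\beta\,dx_2$ on these columns. This functional vanishes on $V_{h,1}$. It also vanishes on $V_{2h,k}$, since the moment depends only on the coefficient of $x_1^k$, which is common to both columns.

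If $v$ belongs to a local space, $[v_2]_\beta$ vanishes outside an interval of length $wh<1$. Thus $\|[v_2]_\beta\|\le wh\|\dv v\|$ and $|\ell(v)|\preceq(wh)^{3/2}\|\dv v\|$. The sum of the squared local norms of $\ell$ is therefore at most $C(w)h^2/\gamma$.

On the other hand, let $u=\phi_k(x_1)\theta(x_2)\Xi(x_3)\mathbf e_2$. Here $\phi_k$ is supported on the $x_1$ interval of the first column, and $\Xi$ is a mesh hat function centered at an end of its $x_3$ interval. Then $u\in V_{h,k}$, $|\ell(u)|\simeq\|u\|$ and $\|u\|_a^2\preceq(k^2h^{-2}+\gamma)\|u\|^2$. Lemma~\ref{lem:as} gives the lower bound $c\gamma/(k^2+\gamma h^2)$.
\end{proof}

In Theorem~\ref{thm:split}, only the incomplete signatures caused a loss. We can solve for these along entire rows or layers of cells. Let $k\ge2n+1$ and let $S$ be a nonempty proper subset of $\{1,\dots,n\}$. An \emph{$S$-slab} $\Sigma$ is the union of all cells that share given coordinate intervals in the directions of $S$. Let $Y_\Sigma$ consist of the fields in $V_{h,k}$ that are supported in $\Sigma$ and contain only incomplete signatures with $S(\tau)=S$.

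In the plane, the slabs are the rows and columns of the mesh. For a column, $Y_\Sigma$ consists of the fields in $V$ of the form
\[
\begin{pmatrix}
\Phi_k(x_1)f_1(x_2)+\Phi_{k-1}(x_1)f_2(x_2)\\
\phi_k(x_1)f_3(x_2)+\phi_{k-1}(x_1)f_4(x_2)+\phi_{k-2}(x_1)f_5(x_2)
\end{pmatrix},
\]
with $f_1,\dots,f_4$ piecewise linear and $f_5$ piecewise quadratic. This is a banded problem with six unknowns per cell, for every $k$. In general, an incomplete signature that occurs in $\cS_k^n$ has $k-2(n-|S|)\le|\tau|\le k$, and each signature has a bounded number of basis functions. Hence
\[
\dim V_{h,2}+\sum_\Sigma\dim Y_\Sigma\preceq k^{n-2}h^{-n}.
\]

\begin{theorem}\label{thm:robust}
Let $k\ge2n+1$. The following methods have condition numbers bounded independently of $h$, $k$ and $\gamma$:
\begin{enumerate}
\item[(a)] the additive method with the patch spaces $V_i$, the slab spaces $Y_\Sigma$ and the coarse space $V_{h,2}$;
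\item[(b)] the V-cycle in which each $T^l$ also includes the projections onto the slab spaces of level $l$, with fixed $m\ge1$ and $0<\eta\le2^{-n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each cell belongs to $2^n$ patches and $2^n-2$ slabs. This bounds $\sigma_{\max}$ in (a) and ensures \eqref{eq:K} in (b).

If $|S(\tau)|=n$, all basis fields of signature $\tau$ have the same superlinear degree. Such a signature is therefore either complete or absent from $\cS_k^n$. For $u\in V_{h,k}$, the sum $u-\pi u=\sum_Su^S$ thus runs over nonempty proper subsets $S$. The field $u^S$ vanishes on the faces separating $S$-slabs, so its restriction $u_\Sigma$ to such a slab belongs to $Y_\Sigma$. Lemma~\ref{lem:sign}, Theorem~\ref{thm:split} and \eqref{eq:Nlow} give
\begin{equation}\label{eq:enriched}
u=\pi u+\sum_\Sigma u_\Sigma,\qquad\spl{\pi u}_h^2+\sum_\Sigma\|u_\Sigma\|_a^2\preceq N_h(u)^2.
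\end{equation}

For (a), apply \eqref{eq:enriched} to $u-\tilde y$, where $\tilde y\in V_{h,2}$ comes from Lemma~\ref{lem:approx}. By \eqref{eq:Nlow} we also have $\|\tilde y\|_a\preceq\|u\|_a$, and Lemma~\ref{lem:as} applies. For (b), Lemma~\ref{lem:xz} holds with the same proof when the splitting norms include the slab spaces. Then \eqref{eq:enriched} removes the factor $1+\gamma/k^2$ from \eqref{eq:loss}. For $k\ge2n+1$, that was the only step in the upper bound of Theorem~\ref{thm:mg} that depended on $\gamma$ or $k$.
\end{proof}

By Theorem~\ref{thm:lower}, the total dimension added to the patch spaces in (a) is the least possible, up to a constant factor, among all choices of additional subspaces. This includes choices that depend on the Lam\'e parameters.

\section{Conclusions}\label{sec:conc}

On uniform Cartesian meshes of a box clamped on one side or on all sides, we have found the exact order of the condition numbers of both preconditioners of \cite{MK} for nearly incompressible elasticity. Vertex patches lose a factor $1+\gamma/k^2$, and the lowest-order coarse space adds the term $\min\{\gamma^{2/3},h^{-4}\}$. For $k\ge2n+1$, order $k^{n-2}$ additional unknowns per cell are necessary and sufficient for a uniform additive method, and the same slab spaces give a uniform V-cycle.

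These results concern the algebraic solver and do not alter the approximation properties of the elements. They assume exact subspace solves, which in three dimensions include problems on layers of cells, and we have not tested the new methods numerically. Our splitting relies on a common coordinate frame for all cells. Whether the gain of $k^2$ survives on general quadrilateral and hexahedral meshes remains open.

\end{document}
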